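\documentclass[a4paper,english]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Stab}{Stab}

\allowdisplaybreaks

\title{Tight Bounds for Sketching the Tensor Operator Norm,\\ and Lower Bounds for Adaptive Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Fix $q\geq 2$. We ask how many linear measurements of an $n\times\cdots\times n$ tensor $A$ of order $q$ are needed to approximate its operator norm
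\[
\|A\|_{op}=\sup_{\|u_1\|_2=\cdots=\|u_q\|_2=1}\langle A,u_1\otimes\cdots\otimes u_q\rangle
\]
within a factor $\alpha$, with probability $2/3$. For matrices, Li and Woodruff (RANDOM, 2016) proved a tight $\Omega(n^2/\alpha^4)$ bound for oblivious sketches. That bound collapses if the measurements are adaptive, since the power method achieves a constant factor with $O(n\log n)$ of them.

We show that there is no such collapse for any $q\geq 3$. For $1<\alpha\leq n^{1/20}$, every randomized adaptive algorithm needs $\Omega(n^q/\alpha^{2+2/(q-2)})$ general linear measurements, whatever its running time and number of rounds. A constant-factor approximation is therefore as expensive, up to a constant, as reading the whole tensor. For oblivious sketches we show that the optimal dimension is $\Theta(n^q/\alpha^{2+2/(q-1)})$ for $2\leq\alpha\leq n^{(q-1)/2}$. More generally, we determine it for all side lengths and all $\alpha>1$. All implied constants depend only on $q$.
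\end{abstract}

\section{Introduction}\label{sec:intro}

The number of linear measurements needed to estimate the operator norm or a Schatten norm of a matrix is by now well understood~\cite{AN13,LNW14,LW16,Yang26}. This paper studies the same question for the operator norm of a tensor.

The input is a tensor $A\in\R^{n_1\times\cdots\times n_q}$ with $n_1\geq\cdots\geq n_q$. A \emph{linear measurement} is the exact real number $\langle L,A\rangle$, where $L$ is any tensor of the same shape. An \emph{oblivious sketch} of dimension $k$ draws $L^1,\dots,L^k$ from a distribution that does not depend on $A$. An \emph{adaptive algorithm} may choose each $L^t$ using its random coins and all earlier answers. In both models computation is free. We say that the algorithm gives an \emph{$\alpha$-approximation} if, for every $A$, its output $z$ satisfies
\[
\Pr\big[\,\|A\|_{op}\leq z\leq\alpha\|A\|_{op}\,\big]\geq 2/3 .
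\]
The adaptive model includes entry sampling, tensor power iteration, gradient methods, and Krylov methods run on any flattening of $A$ into a matrix.

For $n\times n$ matrices, Andoni and Nguyen~\cite{AN13} gave an oblivious sketch of dimension $O(n^2/\alpha^4)$. Lower bounds were proved by Li, Nguyen and Woodruff~\cite{LNW14} and by Regev~\cite[Section 6.2]{Woo14}. Li and Woodruff~\cite{LW16} then obtained the matching $\Omega(n^2/\alpha^4)$ bound, as well as a tight $\Omega(d^2/\eps^2)$ bound for $(1+\eps)$-approximation on $(d/\eps^2)\times d$ matrices. Their paper is the starting point of ours. More recently, Yang~\cite{Yang26} determined the sketching dimension of the non-even Schatten norms at fixed accuracy, up to logarithmic factors.

For $q\geq 3$ the operator norm is also called the spectral or injective norm. It determines the error of the best rank-one approximation, and for a symmetric tensor it is the largest absolute value of the associated form on the sphere. Sketching is widely used for tensor problems~\cite{INRZ21,WTSA15}, but we are not aware of earlier tight bounds for sketching this norm. The known hardness results mainly concern running time~\cite{HL13,THZ26}. Our hard instance is the spiked tensor model of Montanari and Richard~\cite{MR14}. It has been studied both when the whole tensor is observed~\cite{PWB20} and under statistical queries~\cite{DH21}, whose answers are only approximate.

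Lower bounds for adaptive algorithms have mostly concerned matrices. There the power method gives a constant-factor approximation from $O(\log n)$ matrix-vector products~\cite{KW92}, hence from $O(n\log n)$ measurements. Simchowitz, El Alaoui and Recht~\cite{SER18} showed that logarithmically many products are necessary to find an approximate top eigenvector. Kacham and Woodruff~\cite{KW23} allow general linear measurements and prove trade-offs between measurements and rounds for low-rank matrix and tensor recovery. These trade-offs apply to algorithms with at most logarithmically many rounds. Meyer, Swartworth and Woodruff~\cite{MSW25} prove lower bounds for queries that are restricted to Kronecker products.

\subsection{Our Contributions}

We first determine the optimal oblivious sketching dimension for every fixed order, every shape and every approximation factor (Corollaries~\ref{cor:alpha} and~\ref{cor:eps}, Theorem~\ref{thm:upper}). Put
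\begin{equation}\label{eq:m}
M=n_2\cdots n_q,\qquad m=\max_{2\leq j\leq q}\Big(\frac{n_2\cdots n_j}{\alpha^2}\Big)^{1/(j-1)} .
\end{equation}
The optimal dimension is
\[
\Theta\Big(1+\frac{mM}{\alpha^2}\Big)\quad\text{if }\alpha\geq 2,
\qquad\qquad
\Theta\Big(\min\Big\{n_1,\frac{n_2}{\eps^2}\Big\}\,M\Big)\quad\text{if }\alpha=1+\eps\leq 2 .
\]
When all sides equal $n$ and $2\leq\alpha\leq n^{(q-1)/2}$, this is $\Theta(n^q/\alpha^{2+2/(q-1)})$. For example, it is $\Theta(n^3/\alpha^3)$ for order three. The case $q=2$ gives back the two operator norm bounds of~\cite{LW16}.

Our main result concerns adaptive algorithms (Corollary~\ref{cor:adaptive}). If $q\geq 3$, all sides equal $n$, and $1<\alpha\leq n^{1/20}$, then an adaptive $\alpha$-approximation requires
\[
\Omega\big(n^q/\alpha^{2+2/(q-2)}\big)
\]
measurements. In this range adaptivity saves a factor of at most $O(\alpha^{2/((q-1)(q-2))})$. In particular, the adaptive complexity of constant-factor approximation is $O(n\log n)$ for $q=2$ and $\Theta(n^q)$ for every $q\geq 3$. As a consequence, approximating the largest absolute value of a cubic form on the sphere within a constant factor takes $\Theta(n^2)$ exact gradient evaluations, as many as it takes to interpolate the form (Corollary~\ref{cor:forms}).

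The oblivious lower bound follows the plan of~\cite{LW16}: hide a rank-one spike in Gaussian noise, condition on the sketch of the spike being short, and bound a second moment. Their estimate for bilinear forms, used on two of the $q$ modes, leads to $n^q/\alpha^4$. We use hypercontractivity to exploit all the modes.

The main new ingredient is Lemma~\ref{lem:key}, a second moment inequality for adaptive measurements. The usual computation involves $\langle X,PX'\rangle$, where $X,X'$ are two independent spikes and $P$ projects onto the span of the measurements. For an adaptive algorithm, $P$ is correlated with both spikes. We observe that $\langle X,(I-P)X'\rangle$ is a positive semidefinite kernel on every run of the algorithm. Together with $1+\xi\leq e^{\xi}$, this lets us replace $P$ by the identity while still discarding pairs of strongly correlated spikes. What remains is a weighted version of the low-overlap second moment that Bandeira et al.~\cite{BEH22} introduced as a criterion for computational hardness. For spikes strong enough to raise the norm by a large constant factor, it is bounded when $q\geq 3$ but not when $q=2$. Like~\cite{SER18,PWB20}, we work with truncated likelihood ratios. We show that the truncation is harmless by using the same inequality to bound the noise stability of the posterior.

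\section{Preliminaries}\label{sec:prelim}

\subsection*{Notation.}
Implied constants may depend on $q$. We identify tensors with vectors in $\R^N$, where $N=n_1\cdots n_q$, and write $\|\cdot\|_F$ for the Euclidean norm. The tensor $A\times_i S$ is obtained by applying the matrix $S$ along mode $i$. We write $A(\cdot,u_2,\dots,u_q)$ for the vector obtained by contracting $A$ with $u_2,\dots,u_q$, and similarly for other contractions. The tensor $G$ always has i.i.d.\ $N(0,1)$ entries.

\subsection*{Gaussian matrices and tensors.}
We use two standard facts. A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$. Also, if $V\subset\R^a$ is bounded, and $S\in\R^{r\times a}$ and $g\in\R^a$ have i.i.d.\ $N(0,1)$ entries, then the Chevet--Gordon inequality~\cite{Gor85} gives
\[
\E\sup_{v\in V}\|Sv\|_2\leq\sqrt r\,\sup_{v\in V}\|v\|_2+\E\sup_{v\in V}\langle g,v\rangle .
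\]

\begin{proposition}\label{prop:gauss}
There is $C_0=C_0(q)$ with the following property. Let $A\in\R^{a\times n_2\times\cdots\times n_q}$, where $a$ is arbitrary and $n_2,\dots,n_q\leq d$, and let $S\in\R^{r\times a}$ have i.i.d.\ $N(0,1)$ entries. With probability at least $0.99$,
\[
\big|\,\|A\times_1S\|_{op}-\sqrt r\,\|A\|_{op}\big|\leq C_0\sqrt d\,\|A\|_{op}.
\]
In particular, $\|G\|_{op}\leq\sqrt{n_1}+C_0\sqrt{n_2}$ with probability at least $0.99$.
\end{proposition}
\begin{proof}
Assume $\|A\|_{op}=1$. Let $V$ be the set of vectors $A(\cdot,u_2,\dots,u_q)$ with all $u_i$ of unit length. Then $\max_{v\in V}\|v\|_2=1$ and $\|A\times_1S\|_{op}=\sup_{v\in V}\|Sv\|_2$. By multilinearity, restricting each $u_i$ to a $\frac1{2q}$-net of its sphere decreases $\sup_{v\in V}\langle g,v\rangle$ by a factor of at most $2$. This leaves a maximum of at most $(1+4q)^{qd}$ centered Gaussians of variance at most $1$. Hence
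\[
\sqrt r-1\leq\E\|A\times_1S\|_{op}\leq\sqrt r+O(\sqrt d).
\]
The norm is $1$-Lipschitz in $S$, so Chebyshev's inequality proves the first claim. For the second, take $r=n_1$ and the tensor $A$ with $A(\cdot,u_2,\dots,u_q)=u_2\otimes\cdots\otimes u_q$.
\end{proof}

\subsection*{Functions on the hypercube.}
For $f:\{\pm1\}^\ell\to\R$, norms and expectations refer to the uniform measure, and $\hat f(U)$ denotes the Fourier coefficient at $U\subseteq[\ell]$. For $\lambda\in[0,1]$ let
\[
\phi_\lambda(x,x')=\prod_{a=1}^{\ell}(1+\lambda x_ax'_a),
\qquad
\Stab_\lambda(f)=\E_{x,x'}\big[f(x)f(x')\phi_\lambda(x,x')\big]=\sum_U\lambda^{|U|}\hat f(U)^2 .
\]
The kernel $\phi_\lambda$ is entrywise nonnegative and positive semidefinite, and $\Stab_\lambda(f)\geq(\E f)^2$.

\begin{proposition}[{Hypercontractivity, \cite[Chapter 9]{OD14}}]\label{prop:hyper}
For every $f$ and $\lambda\in[0,1]$ we have $\Stab_\lambda(f)\leq\|f\|_{1+\lambda}^2$. If $f$ has degree at most $j$ and $r\geq 2$, then $\|f\|_r\leq(r-1)^{j/2}\|f\|_2$.
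\end{proposition}

\subsection*{Measurements and likelihood ratios.}
A \emph{strategy} is a deterministic, possibly adaptive, rule for making $k\leq N$ measurements $y_t=\langle L^t,A\rangle$. By Gram--Schmidt we may assume that $L^1,\dots,L^k$ are orthonormal on every run. Let $P_t$ be the orthogonal projection onto the span of $L^1,\dots,L^t$. Both $L^t$ and $P_t$ are functions of $y_1,\dots,y_{t-1}$.

Suppose that $A=G+B$ for a fixed tensor $B$. By induction on $t$, given $y_1,\dots,y_{t-1}$, the tensor $(I-P_{t-1})G$ is standard Gaussian on the range of $I-P_{t-1}$. So $y_t$ is conditionally $N(\langle L^t,B\rangle,1)$, and the density of $(y_1,\dots,y_t)$ with respect to $N(0,I_t)$ is
\[
\Lambda_t(B)=\exp\Big(\sum_{s\leq t}y_s\langle L^s,B\rangle-\frac12\|P_tB\|_F^2\Big).
\]
Write $\E_0$ for expectation over $y\sim N(0,I_k)$. For fixed $B$ and $B'$,
\begin{equation}\label{eq:product}
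\E_0\Lambda_t(B)=1,\qquad \Lambda_t(B)\Lambda_t(B')=\Lambda_t(B+B')\,e^{\langle B,P_tB'\rangle}.
\end{equation}

\subsection*{The hard distributions.}
Let $x=(x_1,\dots,x_q)$, where the $x_i\in\{\pm1\}^{n_i}$ are uniform and independent, and let $X=x_1\otimes\cdots\otimes x_q$. We write $x',X'$ for an independent copy. Note that $\|X\|_{op}=\|X\|_F=\sqrt N$ and that $X$ has identity covariance.

For $\theta\geq0$, let $\D_\theta$ be the distribution of $G+\theta X$, and let $\LL_\theta$ be the distribution of the answers of a given strategy on input from $\D_\theta$. We use the normalization $d_{TV}(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$.

\begin{proposition}\label{prop:tv}
If $Z=Z(y)$ satisfies $0\leq Z\leq\E_x\Lambda_k(\theta X)$, then $d_{TV}(\LL_0,\LL_\theta)^2\leq\E_0Z^2-2\E_0Z+1$.
\end{proposition}
\begin{proof}
We have $d_{TV}(\LL_0,\LL_\theta)=\E_0(1-\E_x\Lambda_k(\theta X))_+\leq\E_0|1-Z|$. Apply Cauchy--Schwarz.
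\end{proof}

\begin{proposition}\label{prop:yao}
Suppose that, for some $b$, each of the events $\|G\|_{op}\leq b$ and $\|G+\theta X\|_{op}>\alpha b$ has probability at least $0.99$. If some algorithm gives an $\alpha$-approximation with $k\leq N$ measurements, then some strategy with $k$ measurements has $d_{TV}(\LL_0,\LL_\theta)>1/5$. The strategy is oblivious if the algorithm is.
\end{proposition}
\begin{proof}
The probability that the output exceeds $\alpha b$ is at least $2/3-0.01$ under $\D_\theta$ and at most $1/3+0.01$ under $\D_0$. Some fixing of the coins preserves this gap.
\end{proof}

All our lower bounds are at most $N$, so we assume $k\leq N$ when proving them.

\section{Lower Bound for Oblivious Sketches}\label{sec:oblivious}

A Gaussian chaos of degree three or more need not have any exponential moment, so the bound on $\E e^{x^TAy}$ in~\cite[Lemma 3]{LW16} does not carry over. The following standard estimate will take its place.

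\begin{lemma}\label{lem:chaos}
Let $j\geq 2$. If $f:\{\pm1\}^\ell\to\R$ has degree at most $j$ and $\|f\|_2\leq\sigma$, then $\E\exp(\frac16|f/\sigma|^{2/j})\leq 2$.
\end{lemma}
\begin{proof}
By Proposition~\ref{prop:hyper}, $\E|f/\sigma|^{2i/j}\leq\max\{1,2i/j\}^i\leq i^i\leq e^i\,i!$ for every integer $i\geq1$. The expectation is therefore at most $\sum_{i\geq0}(e/6)^i\leq2$.
\end{proof}

\begin{theorem}\label{thm:oblivious}
Let $2\leq j\leq q$ and $D=n_{j+1}\cdots n_q$, with $D=1$ if $j=q$. If $\theta^2k^{1-1/j}D^{1/j}\leq10^{-5}$, then every oblivious strategy with $k$ measurements has $d_{TV}(\LL_0,\LL_\theta)\leq1/5$.
\end{theorem}
\begin{proof}
Here $P=P_k$ is fixed and $\E\|PX\|_F^2=k$. So the set $\cE=\{x:\|PX\|_F^2\leq100k\}$ has probability at least $0.99$. Let $Z=\E_x[\Lambda_k(\theta X)\one_\cE(x)]$ and $R=\theta^2\langle X,PX'\rangle$. By~\eqref{eq:product},
\[
\E_0Z\geq0.99,\qquad \E_0Z^2=\E_{x,x'}\big[e^R\,\one_\cE(x)\one_\cE(x')\big].
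\]
Put $\sigma=\theta^2\sqrt{100kD}$. If $x,x'\in\cE$, then $|R|\leq100k\theta^2$, and therefore
\[
|R|\leq(100k\theta^2)^{1-2/j}|R|^{2/j}=\theta^2(100k)^{1-1/j}D^{1/j}\,|R/\sigma|^{2/j}\leq10^{-3}\,|R/\sigma|^{2/j}.
\]
Now fix $x'\in\cE$ and $x_{j+1},\dots,x_q$. Then $R$ is a multilinear form in $x_1,\dots,x_j$. Its coefficient tensor is the contraction of $\theta^2PX'$ with $x_{j+1}\otimes\cdots\otimes x_q$, which has Frobenius norm at most $\sigma$. Lemma~\ref{lem:chaos} and Jensen's inequality give $\E_0Z^2\leq2^{6/1000}<1.005$. By Proposition~\ref{prop:tv}, $d_{TV}(\LL_0,\LL_\theta)^2\leq0.025$.
\end{proof}

In the two applications below we may shrink $n_1$, since padding a tensor with zeros does not change its norm.

\begin{corollary}[$\alpha$-approximation]\label{cor:alpha}
For $\alpha\geq2$, every oblivious sketch giving an $\alpha$-approximation has dimension $\Omega(1+mM/\alpha^2)$, where $m$ and $M$ are as in~\eqref{eq:m}.
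\end{corollary}
\begin{proof}
At least one measurement is needed. Assume $n_1=n_2$, so that $N=n_2M$. Take $b=(1+C_0)\sqrt{n_2}$ and $\theta=3\alpha b/\sqrt N$, so that $\theta^2=\Theta(\alpha^2/M)$. Proposition~\ref{prop:yao} applies, by Proposition~\ref{prop:gauss} and the triangle inequality. For each $j$, Theorem~\ref{thm:oblivious} then gives
\[
k=\Omega\Big(\Big(\frac M{\alpha^2}\Big)^{j/(j-1)}D^{-1/(j-1)}\Big)
=\Omega\Big(\frac M{\alpha^2}\Big(\frac{n_2\cdots n_j}{\alpha^2}\Big)^{1/(j-1)}\Big).\qedhere
\]
\end{proof}

\begin{corollary}[$(1+\eps)$-approximation]\label{cor:eps}
For $0<\eps\leq1$, every oblivious sketch giving a $(1+\eps)$-approximation has dimension $\Omega(\min\{n_1,n_2/\eps^2\}\,M)$.
\end{corollary}
\begin{proof}
We may assume $n_1\leq n_2/\eps^2$, and must show $k=\Omega(N)$. Take $b=\sqrt{n_1}+C_0\sqrt{n_2}$ and $\theta^2=C\sqrt{n_1n_2}/N$ for a large constant $C$. Since $\eps\leq\sqrt{n_2/n_1}$, we have
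\[
\big((1+\eps)b+11\big)^2\leq n_1+O(\sqrt{n_1n_2}).
\]
Contracting $G+\theta X$ with the unit vectors $x_i/\sqrt{n_i}$, $i\geq2$, gives $g+\theta\sqrt M x_1$, where $g\sim N(0,I_{n_1})$ is independent of $x$. Given $x$, the length of this vector has second moment $n_1+\theta^2N$ and variance at most $1$. So, with probability at least $0.99$,
\[
\|G+\theta X\|_{op}\geq\sqrt{n_1+C\sqrt{n_1n_2}}-11>(1+\eps)b .
\]
Proposition~\ref{prop:yao} and Theorem~\ref{thm:oblivious} with $j=2$ give $k=\Omega(\theta^{-4}/(n_3\cdots n_q))=\Omega(N)$.
\end{proof}

\section{Upper Bound for Oblivious Sketches}\label{sec:upper}

Both corollaries are matched by compressing one mode at a time. We need the following fact~\cite[Lemma 2.2]{DG03}. If the rows of $\Pi\in\R^{r\times a}$ are an orthonormal basis of a uniformly random $r$-dimensional subspace, then for every $v$ and $0<c<1/e$,
\begin{equation}\label{eq:smallball}
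\Pr\big[\|\Pi v\|_2^2<c\,(r/a)\|v\|_2^2\big]\leq(ec)^{r/2}\leq\sqrt{ec}.
\end{equation}

\begin{theorem}\label{thm:upper}
For $0<\eps\leq1$, there is an oblivious sketch of dimension $O(\min\{n_1,n_2/\eps^2\}\,M)$ giving a $(1+\eps)$-approximation. For $\alpha\geq2$, there is one of dimension $O(1+mM/\alpha^2)$ giving an $\alpha$-approximation.
\end{theorem}
\begin{proof}
For the first claim, let $r=\lceil9C_0^2n_2/\eps^2\rceil$. If $r\geq n_1$, store $A$. Otherwise store $A\times_1S$ for a Gaussian $r\times n_1$ matrix $S$, and output $\|A\times_1S\|_{op}/((1-\eps/3)\sqrt r)$. By Proposition~\ref{prop:gauss}, this is correct with probability at least $0.99$.

For the second claim, the ordering of the $n_i$ and the definition of $m$ give
\begin{equation}\label{eq:waterfill}
\prod_{i=2}^q\min\Big\{1,\frac m{n_i}\Big\}=\min_{1\leq j\leq q}\frac{m^{j-1}}{n_2\cdots n_j}=\frac1{\alpha^2}.
\end{equation}
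Let $c=1/(100eq^2)$ and $m_i=\min\{n_i,\lceil4m/c\rceil\}$. Put $A_1=A$ and $A_i=A_{i-1}\times_i\Pi_i$ for $i=2,\dots,q$, where the $\Pi_i\in\R^{m_i\times n_i}$ are independent and distributed as in~\eqref{eq:smallball}.

No step increases the operator norm, and a step with $m_i=n_i$ preserves it. Suppose $m_i<n_i$. Contract $A_{i-1}$ with maximizing unit vectors in all modes other than $i$. This gives a vector $v$, independent of $\Pi_i$, with $\|v\|_2=\|A_{i-1}\|_{op}$. By~\eqref{eq:smallball}, with probability at least $1-1/(10q)$,
\[
\|A_i\|_{op}^2\geq\|\Pi_iv\|_2^2\geq\frac{4m}{n_i}\|A_{i-1}\|_{op}^2 .
\]
If at least one mode is reduced, \eqref{eq:waterfill} shows that with probability at least $0.9$,
\[
(2/\alpha)\|A\|_{op}\leq\|A_q\|_{op}\leq\|A\|_{op}.
\]
If no mode is reduced, the same holds because $\alpha\geq2$.

Apply the first sketch with $\eps=1$ to $A_q$, and multiply its output by $\alpha/2$. This is an $\alpha$-approximation of dimension $O(m_2\cdot m_2m_3\cdots m_q)$. If $m<1$, the dimension is $O(1)$. Otherwise $m_i=O(\min\{m,n_i\})$, and the dimension is $O(mM/\alpha^2)$ by~\eqref{eq:waterfill}.
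\end{proof}

\section{Lower Bound for Adaptive Measurements}\label{sec:adaptive}

We begin with the second moment inequality. The first term on its right-hand side does not depend on the strategy. In the second term, the exponential weight of the usual computation is replaced by the factor $1+\theta^2N$.

\begin{lemma}\label{lem:key}
Fix an adaptive strategy and $0\leq t\leq k$. Let $f(x)$ be a function of $x$ and of $y_1,\dots,y_t$ with $0\leq f(x)\leq\Lambda_t(\theta X)$. Let $\phi(x,x')$ be a fixed kernel that is entrywise nonnegative and positive semidefinite, and let $\cS$ be a fixed set of pairs $(x,x')$. Then
\[
\E_0\E_{x,x'}\big[f(x)f(x')\phi\big]\leq\E_{x,x'}\big[\phi\,e^{\theta^2\langle X,X'\rangle}\one_\cS\big]+(1+\theta^2N)\E_0\E_{x,x'}\big[f(x)f(x')\phi\,\one_{\cS^c}\big].
\]
\end{lemma}
\begin{proof}
Fix $y$ and let $\xi(x,x')=\theta^2\langle X,(I-P_t)X'\rangle$. This kernel is positive semidefinite, and by the Schur product theorem so is $\phi\xi$. Hence
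\[
\E_{x,x'}\big[f(x)f(x')\phi\big]\leq\E_{x,x'}\big[f(x)f(x')\phi\cdot(1+\xi)\big].
\]
Outside $\cS$ we use $1+\xi\leq1+\theta^2N$. On $\cS$ we use $1+\xi\leq e^\xi$ and~\eqref{eq:product}, which give
\[
f(x)f(x')(1+\xi)\leq\Lambda_t(\theta X)\Lambda_t(\theta X')e^\xi=\Lambda_t(\theta X+\theta X')\,e^{\theta^2\langle X,X'\rangle}.
\]
Multiply by $\phi\geq0$ and take expectations, using $\E_0\Lambda_t(\theta X+\theta X')=1$ for each pair $(x,x')$.
\end{proof}

For the rest of this section, $q\geq3$ and $n_1=\cdots=n_q=n$. Let $1\leq\beta\leq n^{1/18}$ and set
\[
\theta^2=\frac{\beta^2}{n^{q-1}},\qquad\gamma=10^{-3},\qquad\rho=\Big(\frac\gamma{\beta^2}\Big)^{1/(q-2)},\qquad K=\frac{\rho n}8,\qquad\lambda=n^{-3/8}.
\]
Thus $\|\theta X\|_{op}=\beta\sqrt n$ and $\gamma n^{-1/9}\leq\rho<1$. All $o(1)$ terms tend to zero as $n\to\infty$, uniformly in $\beta$, in $t$ and in the strategy. Define the truncated likelihood ratio
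\[
f_t(x)=\Lambda_t(\theta X)\,\one\big[\Lambda_t(\theta X)\leq e^K\big],
\]
which for fixed $y$ is a function on $\{\pm1\}^{qn}$. Up to truncation and normalization, it is the posterior density of the spike.

\begin{lemma}\label{lem:stab}
For every adaptive strategy and every $0\leq t\leq k$, we have $\E_0\Stab_\lambda(f_t)\leq1.005+o(1)$.
\end{lemma}
\begin{proof}
Let $a_i=\langle x_i,x_i'\rangle$, so that $\langle X,X'\rangle=a_1\cdots a_q$. Apply Lemma~\ref{lem:key} with $f=f_t$, $\phi=\phi_\lambda$, and
\[
\cS=\{(x,x'):|a_i|\leq\rho n\text{ for all }i\}.
\]

\emph{The first term.} If $|a_i|>2\lambda n$, then $|a_i|\leq2|a_i-\lambda n|$. So on $\cS$,
\[
|a_i|^q\leq(2\lambda n)^q+4(\rho n)^{q-2}(a_i-\lambda n)^2 .
\]
We have $\theta^2(\rho n)^{q-2}=\gamma/n$ and $\theta^2(2\lambda n)^q=2^q\beta^2n\lambda^q\leq2^qn^{-1/72}$. By the AM--GM inequality, on $\cS$,
\[
\theta^2\langle X,X'\rangle\leq\frac{\theta^2}q\sum_{i=1}^q|a_i|^q\leq o(1)+\frac{4\gamma}q\sum_{i=1}^q\frac{(a_i-\lambda n)^2}n .
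\]
The kernel $\phi_\lambda$ is a probability density on pairs $(x,x')$. Under it the $a_i$ are independent, and each is a sum of $n$ independent signs of mean $\lambda$. Hoeffding's lemma gives $\E e^{s(a_i-\lambda n)}\leq e^{s^2n/2}$ for all real $s$. Averaging over a Gaussian $s$ gives $\E e^{u(a_i-\lambda n)^2/n}\leq(1-2u)^{-1/2}$ for $0\leq u<1/2$. The first term is therefore at most
\[
e^{o(1)}(1-8\gamma/q)^{-q/2}\leq e^{o(1)}(1-8\gamma)^{-1/2}\leq1.005+o(1).
\]

\emph{The second term.} Fix $y$ and let $Z=\E_xf_t$. Start from the identity
\[
e^{\pm\rho a_i}=(\cosh\rho)^n\prod_{l=1}^n\big(1\pm\tanh(\rho)\,x_{i,l}x'_{i,l}\big).
\]
Expanding in the Fourier basis, and using $\tanh\rho\leq\rho$ and Proposition~\ref{prop:hyper}, we get
\[
\E_{x,x'}\big[f_t(x)f_t(x')e^{\pm\rho a_i}\big]\leq e^{\rho^2n/2}\Stab_\rho(f_t)\leq e^{\rho^2n/2}\|f_t\|_{1+\rho}^2 .
\]
Since $0\leq f_t\leq e^K$,
\[
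\|f_t\|_{1+\rho}^2\leq(e^{K\rho}Z)^{2/(1+\rho)}\leq e^{\rho^2n/4}(1+Z^2).
\]
Moreover, $\one_{\cS^c}\leq e^{-\rho^2n}\sum_i(e^{\rho a_i}+e^{-\rho a_i})$. Hence
\[
\E_{x,x'}\big[f_t(x)f_t(x')\one_{\cS^c}\big]\leq2q\,e^{-\rho^2n/4}(1+Z^2).
\]
Now $\rho^2n\geq\gamma^2n^{7/9}$, whereas $\phi_\lambda\leq e^{qn^{5/8}}$ and $1+\theta^2N\leq2n^2$. As $Z^2\leq\Stab_\lambda(f_t)$, the second term is at most $o(1)\cdot(1+\E_0\Stab_\lambda(f_t))$. The expectation here is finite because $f_t$ is bounded, so we can move it to the left-hand side.
\end{proof}

The next lemma shows that a density with bounded noise stability cannot favor spikes that have an unusually large projection onto a given subspace. It holds for all subspaces, so in particular for one chosen after seeing the answers.

\begin{lemma}\label{lem:energy}
Let $P$ be an orthogonal projection of rank $t$ on $\R^N$, and let $h(x)=\|PX\|_F^2-t$. For every integer $j\geq1$ there is a constant $C_{q,j}$, depending only on $q$ and $j$, such that every $f:\{\pm1\}^{qn}\to\R$ satisfies
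\[
\big|\E_x[f\,h^j]\big|\leq C_{q,j}\,\Stab_\lambda(f)^{1/2}\Big(\frac{tN}{\lambda^2n}\Big)^{j/2}.
\]
\end{lemma}
\begin{proof}
Write $x_ix_i^T=I+E_i$, where $E_i$ has zero diagonal. Expanding $\|PX\|_F^2=\langle P,\bigotimes_i(I+E_i)\rangle$ gives
\[
h=\sum_{\emptyset\neq J\subseteq[q]}h_J,\qquad h_J=\Big\langle P^J,\bigotimes_{i\in J}E_i\Big\rangle,
\]
where $P^J$ is the partial trace of $P$ over the modes outside $J$. Since $0\preceq P\preceq I$, we have $0\preceq P^J\preceq n^{q-|J|}I$. Also $P^J$ has trace $t$, so $\|P^J\|_F^2\leq tNn^{-|J|}$.

The function $h_J$ has degree at most $2|J|$. Each of its nonzero Fourier coefficients is a sum of $2^{|J|}$ entries of $P^J$, and different coefficients use different entries. Therefore
\[
\|h_J\|_2^2\leq2^q\,tNn^{-|J|}.
\]

Expand $h^j$ into at most $2^{qj}$ products $g=h_{J_1}\cdots h_{J_j}$. Fix one of them, and let $s=|J_1|+\cdots+|J_j|\geq j$. Then $g$ has degree at most $2s$. By H\"older's inequality and Proposition~\ref{prop:hyper},
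\[
\|g\|_2\leq\prod_{l=1}^j\|h_{J_l}\|_{2j}\leq C'_{q,j}\,(tN)^{j/2}n^{-s/2}.
\]
By Cauchy--Schwarz in the Fourier basis,
\[
|\E[fg]|\leq\Stab_\lambda(f)^{1/2}\Big(\sum_U\lambda^{-|U|}\hat g(U)^2\Big)^{1/2}
\leq C'_{q,j}\,\Stab_\lambda(f)^{1/2}(tN)^{j/2}(\lambda^2n)^{-s/2}.
\]
The lemma follows because $\lambda^2n\geq1$ and $s\geq j$.
\end{proof}

We can now prove our main theorem.

\begin{theorem}\label{thm:adaptive}
For every $q\geq3$ there is $n_0$ such that the following holds for $n\geq n_0$. Let $1\leq\beta\leq n^{1/18}$ and $\theta=\beta n^{-(q-1)/2}$. Then every adaptive strategy with
\[
k\leq10^{-5}\,n^q/\beta^{2+2/(q-2)}
\]
measurements has $d_{TV}(\LL_0,\LL_\theta)\leq1/5$.
\end{theorem}
\begin{proof}
Let $k_0=K/(4\theta^2)=\rho N/(32\beta^2)$. Since $\gamma^{1/(q-2)}/32\geq10^{-5}$, we have $k\leq k_0\leq N$. Also $N/k_0=O(n^{2/9})$.

Write $\Pr_\theta$ for the joint law of $(x,y)$ when the input is $G+\theta X$, and abbreviate $\Lambda_t=\Lambda_t(\theta X)$. An event $F$ determined by $x,y_1,\dots,y_t$ has $\Pr_\theta[F]=\E_0\E_x[\Lambda_t\one_F]$. We first show that the truncation is rarely active:
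\begin{equation}\label{eq:rare}
\Pr\nolimits_\theta[\Lambda_k>e^K]=o(1).
\end{equation}
Suppose that $\Lambda_k>e^K$, and consider the first $t$ with $\Lambda_t>e^K$. Since $\Lambda_0=1$, we have $t\geq1$, and one of the following events occurs:
\[
F_t=\big\{\Lambda_{t-1}\leq e^K,\ \|P_tX\|_F^2>2k_0\big\},\qquad
F_t'=\big\{\Lambda_t>e^K,\ \|P_tX\|_F^2\leq2k_0\big\}.
\]

The projection $P_t$ is determined by $y_1,\dots,y_{t-1}$, so $F_t$ is determined by these answers and $x$. On $F_t$, the function $h_t(x)=\|P_tX\|_F^2-t$ exceeds $k_0$. Take the even integer $j=72(q+1)$. We apply Lemma~\ref{lem:energy} for each fixed $y$, and then Jensen's inequality and Lemma~\ref{lem:stab}:
\[
\Pr\nolimits_\theta[F_t]\leq k_0^{-j}\E_0\E_x\big[f_{t-1}h_t^j\big]
\leq C_{q,j}\Big(\frac N{k_0\lambda^2n}\Big)^{j/2}\E_0\big[\Stab_\lambda(f_{t-1})^{1/2}\big]=O(n^{-q-1}).
\]
In the last step we used $N/(k_0\lambda^2n)=O(n^{2/9-1/4})=O(n^{-1/36})$.

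On $F_t'$ we have $\theta^2\|P_tX\|_F^2\leq K/2$. So by~\eqref{eq:product},
\[
\Lambda_t\leq e^{-K}\Lambda_t^2=e^{-K}\Lambda_t(2\theta X)\,e^{\theta^2\|P_tX\|_F^2}\leq e^{-K/2}\Lambda_t(2\theta X).
\]
Hence $\Pr_\theta[F_t']\leq e^{-K/2}$, where $K=\Omega(n^{8/9})$. A union bound over $t\leq k\leq n^q$ proves~\eqref{eq:rare}.

Finally, let $Z=\E_xf_k$. By~\eqref{eq:rare}, $\E_0Z=1-o(1)$. By Lemma~\ref{lem:stab}, $\E_0Z^2\leq\E_0\Stab_\lambda(f_k)\leq1.005+o(1)$. Proposition~\ref{prop:tv} gives $d_{TV}(\LL_0,\LL_\theta)^2\leq0.005+o(1)$, which is less than $1/25$ for large $n$.
\end{proof}

\begin{corollary}[Adaptive approximation of the operator norm]\label{cor:adaptive}
Let $q\geq3$ and $1<\alpha\leq n^{1/20}$. Every randomized adaptive algorithm giving an $\alpha$-approximation on $n\times\cdots\times n$ tensors of order $q$ uses $\Omega(n^q/\alpha^{2+2/(q-2)})$ measurements. In particular, for constant $\alpha$ the optimal number of adaptive measurements is $\Theta(n^q)$.
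\end{corollary}
\begin{proof}
At least one measurement is needed, so we may assume that $n$ is large. Take $b=(1+C_0)\sqrt n$ and $\beta=3(1+C_0)\alpha\leq n^{1/18}$. Then $\|\theta X\|_{op}=3\alpha b$, so Proposition~\ref{prop:yao} applies, by Proposition~\ref{prop:gauss} and the triangle inequality. Now use Theorem~\ref{thm:adaptive}.
\end{proof}

\begin{corollary}[Rank-one approximation and forms on the sphere]\label{cor:forms}
Fix $q\geq3$ and a constant $\alpha>1$, and let $n$ be large. The following hold for randomized adaptive algorithms that succeed with probability $2/3$ on every input.
\begin{enumerate}
\item Finding unit vectors $u_1,\dots,u_q\in\R^n$ with $|\langle A,u_1\otimes\cdots\otimes u_q\rangle|\geq\|A\|_{op}/\alpha$ takes $\Theta(n^q)$ linear measurements.
\item For a homogeneous polynomial $p$ of degree $q$ in $n$ variables, approximating $\max_{\|u\|_2=1}|p(u)|$ within a factor $\alpha$ takes $\Theta(n^q)$ queries to an exact oracle for $p$. With an exact oracle for $\nabla p$, it takes $\Theta(n^{q-1})$ queries.
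\end{enumerate}
\end{corollary}
\begin{proof}
In the first part, one further measurement yields an $\alpha$-approximation of $\|A\|_{op}$, so Corollary~\ref{cor:adaptive} applies. Reading all entries gives the upper bound.

For the second part, let $A$ have side length $\lfloor n/q\rfloor$. Define $p(u)=\langle A,u_1\otimes\cdots\otimes u_q\rangle$, where $u_1,\dots,u_q$ are disjoint blocks of coordinates of $u$. Then $\max_{\|u\|_2=1}|p(u)|=q^{-q/2}\|A\|_{op}$. A value of $p$ is one linear measurement of $A$, and a gradient is at most $n$ of them. This gives the lower bounds. The upper bounds follow by interpolating $p$, or its partial derivatives, which have degree $q-1$.
\end{proof}

\section{Conclusion}

We have determined the oblivious sketching dimension of the operator norm for tensors of every fixed order and every shape. We have also shown that, for equal side lengths and order at least three, adaptivity saves only a constant factor for constant-factor approximation.

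For growing $\alpha$ the adaptive complexity remains open. At order three and for $\alpha\leq n^{1/20}$, it lies between $\Omega(n^3/\alpha^4)$ and $O(n^3/\alpha^3)$. We did not optimize the exponent $1/20$, but adaptivity does help once $\alpha$ is large enough. Projecting $q-2$ modes to dimension one, as in Section~\ref{sec:upper}, and running the power method on the remaining matrix achieves $\alpha=O(n^{(q-2)/2})$ with $O(n\log n)$ adaptive measurements. By Corollary~\ref{cor:alpha}, an oblivious sketch needs $\Omega(n^{q/(q-1)})$ measurements for this factor. We do not know the smallest $\alpha$ at which the two models separate.

\end{document}
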